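# The VC dimension of unions, intersections and products of many classes, to third order

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $S$ be the largest VC dimension of the class of unions, intersections or products formed from $m$ classes of dimensions at most $V_1,\dots,V_m$, and let $V=\sum V_j$. We show that if $\max V_j=o(V)$, then the counting bound of Dudley and of van der Vaart and Wellner exceeds $S$ by at least $(1-o(1))V$. If $m\to\infty$ and $\max V_j\le Vm^{-\gamma}$ for a fixed $\gamma>0$, a matching construction determines $S$ up to $o(V)$.

*Keywords and phrases:* Vapnik–Chervonenkis class, unions of classes, entropy, second moment method.

## 1. Introduction and main results

A class $\mathcal C$ of sets *shatters* a finite set $E$ if every subset of $E$ equals $C\cap E$ for some $C\in\mathcal C$. Its *VC dimension* $V(\mathcal C)$ is the supremum of the sizes of the sets it shatters. By Sauer's lemma, a class of dimension at most $d$ has at most
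$$\Phi_d(n)\equiv\sum_{i=0}^d\binom ni\le\frac{(n+d)^d}{d!}$$
traces on $n$ points. For classes $\mathcal C_1,\dots,\mathcal C_m$ on a common set, write
$$\sqcup_j\,\mathcal C_j\equiv\{C_1\cup\dots\cup C_m:\ C_j\in\mathcal C_j\}.$$
Given positive integers $\underline V=(V_1,\dots,V_m)$ with sum $V$, let $S(\underline V)$ be the largest value of $V(\sqcup_j\mathcal C_j)$ subject to $V(\mathcal C_j)\le V_j$.

Intersections have the same maximum, by complementation. So do Cartesian products, since a product is an intersection of cylinders and an intersection is a product restricted to the diagonal; see [4], Theorem 9.2.7, for $m=2$. All results below therefore apply to all three operations.

Multiplying the numbers of traces gives the following bounds. The first is due to Dudley [4] for $m=2$. The general case and the explicit estimate are due to van der Vaart and Wellner [14], Theorem 1.1 and its proof. Logarithms without a subscript are natural.

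**Proposition 1.1.** *With $h\equiv\sum_j(V_j/V)\log_2(V/V_j)$,*
$$S(\underline V)\le T(\underline V)\equiv\max\Big\{n:\ 2^n\le\prod_j\Phi_{V_j}(n)\Big\}\le\frac e{e-1}\,V\Big(h+\log_2\frac e{\log2}\Big).$$

For $m$ copies of one class of dimension $d$, the order $dm\log m$ goes back to [1]. Eisenstat and Angluin [6] showed that this order is attained for $d\ge5$, and Eisenstat [5] that it is attained already for $d=2$. Csikós, Mustafa and Kupavskii [3] attained it with half-spaces in dimension at least four. These results concern the leading term.

We improve on $T$ itself, and find the expansion of $S$ through the term of order $V$. Put
$$\Lambda\equiv\frac1V\sum_j\log_2\frac{V^{V_j}}{V_j!},\qquad\text{so that}\qquad h\le\Lambda\le h+\log_2e .$$
Limits are taken along an arbitrary sequence of vectors $\underline V$ satisfying the stated hypotheses.

**Theorem 1.1.** *If $\max_jV_j/V\to0$, then*
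$$S(\underline V)\le V\big(\Lambda+\log_2\Lambda-1+o(1)\big).$$

**Theorem 1.2.** *Fix $\gamma\in(0,1]$. If $m\to\infty$ and $\max_jV_j\le Vm^{-\gamma}$, then*
$$S(\underline V)=V\big(\Lambda+\log_2\Lambda-1+o(1)\big).$$

**Corollary 1.1.** *Under the hypothesis of Theorem 1.1, $T-S\ge(1-o(1))V$. Under those of Theorem 1.2, $T-S=(1+o(1))V$. For $m$ classes of dimension $d$, as $m\to\infty$ and uniformly in $d\ge1$,*
$$S(d,\dots,d)=md\Big(\log_2m+\log_2\log_2m+\log_2\frac d{2(d!)^{1/d}}+o(1)\Big).$$

The term $-1$ amounts to applying Sauer's lemma to $n/2$ points instead of $n$. Informally, each class matters only on the points left uncovered by the others. The difficulty is that this set of points depends on the choices made in all the classes.

The upper bound uses conditioning on random coordinates to remove correlations, as in [8] and [11]. Step 2 of the lower bound is a greedy covering by random sets, in the spirit of [6]. The later steps use a conditional second moment calculation like those for group testing in [9] and [13]. Combining an overlap estimate with concentration is an idea of Talagrand from spin glass theory; see also [2].

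We use four published tools.

* **Pajor's lemma** [10]. A finite family of sets shatters at least as many sets as it has members.
* **The prediction bound** [7]. For a class of dimension at most $d$, some rule predicts the label of a random point from the labels of $k$ independent points with the same law, with error probability at most $2d/k$ for every target in the class.
* **Talagrand's inequality** [12]. Let $\mathcal G,\mathcal B$ be events in a product space. Suppose each $\omega\in\mathcal G$ has weights $w_i\ge0$ with $\sum w_i^2\le1$ and $\sum_{i:\omega_i\ne\omega_i'}w_i\ge t$ for all $\omega'\in\mathcal B$. Then $P(\mathcal G)P(\mathcal B)\le e^{-t^2/4}$.
* **The Gibbs inequality.** For a probability $Q$ and a finite measure $u$, with $D(Q\|u)=\mathbb E_Q\log(dQ/du)$,
$$\mathbb E_Q\Psi\le D(Q\|u)+\log\int e^\Psi du.\tag{1.1}$$

Write $H$ for entropy and $I$ for mutual information. If $0\le f\le1$, $\varepsilon>0$ and $q(y)=\mathbb E[f(y,Z)\mid\mathcal F]$, then (1.1) gives
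$$I(Y;Z\mid\mathcal F)\ge\mathbb E\log\frac{f(Y,Z)+\varepsilon}{q(Y)+\varepsilon}.\tag{1.2}$$

### Proof of Theorem 1.1

Suppose $\sqcup_j\mathcal C_j$ shatters $[n]=\{1,\dots,n\}$, and restrict all classes to $[n]$. Put $\kappa=n/V$ and $\lambda=\log\kappa$. Since $\Lambda\ge\log_2(V/\max V_j)\to\infty$, we may assume $\kappa\ge\Lambda\to\infty$. We shall prove
$$\Delta\equiv V\log(n+V)-\sum_j\log V_j!-n\log2\ \ge\ (\log2-o(1))V.\tag{1.3}$$
This says that $\kappa\le\Lambda+\log_2(\kappa+1)-1+o(1)$, which forces $\kappa\sim\Lambda$ and gives the theorem. In proving (1.3) we may assume $\Delta\le V$.

Fix a representation of each subset of $[n]$ as a union. Let $X=A_1\cup\dots\cup A_m$, with $A_j\in\mathcal C_j$, be the representation of a uniformly random subset. Sauer's lemma gives
$$\sum_jH(A_j)-H(A_1,\dots,A_m)\le\Delta\le V.\tag{1.4}$$

**Step 1: two samples.** For $R\subset[n]$ let $a_j^R(x)=P(x\in A_j\mid A_j\cap R)$, and define
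$$\rho(R)=\frac1n\sum_{x,j}\mathbb E\min\{a_j^R(x),1-a_j^R(x)\},$$
$$\delta(R)=\frac1n\sum_x\Big[\sum_jH(1_{A_j}(x)\mid A_j\cap R)-H\big((1_{A_j}(x))_j\mid(A_j\cap R)_j\big)\Big].$$
Thus $\delta(R)$ is the average relative entropy of the conditional law of $(1_{A_j}(x))_j$ with respect to the product of the Bernoulli$(a_j^R(x))$ laws.

Let $R(k)$ consist of the first $k$ terms of an independent uniform sequence in $[n]$. The Bayes rule is at least as good as the rule of [7], so $\mathbb E\rho(R(k))\le2V/k$. The chain rule, data processing and (1.4) give $\sum_k\mathbb E\delta(R(k))\le V$. Comparing with $\sum1/k$, we find
$$k_0\in[\lambda V,\lambda^2V],\qquad k_1\in[n/\sqrt\lambda,\,2n/\sqrt\lambda]$$
with $\mathbb E\delta(R(k_0))=O(V/(k_0\log\lambda))$ and $\mathbb E\delta(R(k_1))=O(V/k_1)$. By Markov's inequality we can fix $R_0\subset R_1$ with $|R_i|\le k_i$ and
$$\delta(R_0)=o(V/k_0),\qquad\rho(R_0)=o(1),\qquad\delta(R_1)+\rho(R_1)=O(\sqrt\lambda/\kappa).\tag{1.5}$$

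Write $c_j=A_j\cap R_0$, $c_j'=A_j\cap R_1$, $a_j=a_j^{R_0}$, $a_j'=a_j^{R_1}$ and $c=(c_j)_j$. Call a random subset of $[n]$ *thin* if its expected size is $o(nV/k_0)$. Note that $\kappa^{-1/4}=o(V/k_0)$.

**Step 2: encoding by shattered sets.** Let $\eta=\kappa^{-1/2}$ and $B_j=\{x:a_j'(x)\ge1-\eta\}$. Say that $j$ *errs* at $x$ if $1_{A_j}(x)$ differs from the guess $1\{a_j'(x)\ge1/2\}$. Call $x\in\bigcup B_i$ *bad* if the first $i$ with $x\in B_i$ errs at $x$, and some other index also errs there.

Under the product of the Bernoulli$(a_j'(x))$ laws, $x$ is bad with probability at most $\eta\sum_j\min\{a_j'(x),1-a'_j(x)\}$. Apply (1.1) with $\Psi=\log(1/\eta)1\{x\text{ is bad}\}$. The expected number of bad points is at most
$$\frac{n(\delta(R_1)+\rho(R_1))}{\log(1/\eta)}=O(V/\sqrt\lambda).$$
Divide $[n]$ into $\lceil V\lambda^{-1/4}\rceil$ nearly equal intervals, and let $W$ be the union of those containing a bad point. Then $H(W)=o(V)$ and $\mathbb E|W|=o(n)$. Put
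$$P_j=W\cup\Big([n]\setminus\bigcup_{i\ne j}B_i\Big).$$

The data $W$, $(c_j')_j$ and $(A_j\cap P_j)_j$ determine $X$. To recover it, extend each $A_j\cap P_j$ by the guess outside $P_j$, and take the union. This is clearly correct on $W$ and outside $\bigcup B_i$. At any other $x$, let $i$ be the first index with $x\in B_i$. If $i$ does not err, then $x$ is correctly included. If $i$ errs, no other index does. In that case either $x\in P_i$ and all the values are correct, or $x\in B_j$ for some $j\ne i$ and $x$ is correctly included.

The *fibre* of $c_j$ is the family of members of $\mathcal C_j$ with trace $c_j$ on $R_0$, and similarly for $c_j'$ and $R_1$. We apply Pajor's lemma twice, fixing the injections in advance.

First, given $c_j'$ and $P_j$, label the possible traces $A_j\cap P_j$ injectively by sets $E_j'\subset P_j\setminus R_1$ shattered by the fibre of $c_j'$. Second, given $c_j$ and $E_j'$, consider the family of traces on $R_1$ that extend $c_j$ and whose fibres shatter $E_j'$. Label its members injectively by sets that this family shatters, and let $E_j''\subset R_1\setminus R_0$ be the label of $c_j'$.

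Then $E_j=E_j'\cup E_j''$ is shattered by the fibre of $c_j$, and $(c_j,E_j)$ determines $c_j'$. Hence $W$ and the pairs $(c_j,E_j)$ determine $X$, so
$$H\big((c_j,E_j)_j\big)\ge n\log2-o(V).\tag{1.6}$$
Moreover,
$$E_j\cap B_i\subset R_1\cup W\qquad(i\ne j).\tag{1.7}$$

**Step 3: a reference measure.** Arrange the elements of $E_j$ and $V_j-|E_j|$ copies of a symbol $*$ in uniformly random order, independently for each $j$. Let $v_j$ be the pair consisting of $c_j$ and this word, and let $Q$ be the law of $v=(v_j)_j$. Concatenate the words as $e_1,\dots,e_V$.

Consider all pairs of a trace on $R_0$ and a word of length $V_j$ whose letters other than $*$ are distinct and form a set shattered by the fibre of the trace. Let $u_j$ give such a pair mass $b!/(n+V)^{V_j}$, where $b$ is the number of stars. Put $u=\bigotimes u_j$.

If $E\subset[n]\setminus R_0$ has size $V_j-b$, the traces on $R_0$ whose fibres shatter $E$ form a class of dimension at most $b$. Their number is therefore at most
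$$(|R_0|+V)^b/b!.\tag{1.8}$$
So the word marginal of $u_j$ is at most $\nu^{\otimes V_j}$, where $\nu$ is the probability with $\nu(x)=1/(n+V)$ on $[n]\setminus R_0$ and $\nu(*)=(|R_0|+V)/(n+V)=o(1)$. In particular $u_j$ has mass at most one. There are $V_j!/b!$ arrangements of each word, so (1.6) gives
$$D(Q\|u)=V\log(n+V)-\sum_j\log V_j!-H\big((c_j,E_j)_j\big)\le\Delta+o(V).\tag{1.9}$$

The next two lemmas hold for *any* law of $v$ whose relative entropy with respect to $u$ is at most $2V$.

**Lemma 1.1.** *Let $Y$ be a finite random variable. For each position $s$, belonging to class $j$ say, let $f_s$ be a $[0,1]$-valued function determined by $Y$, $(v_i)_{i<j}$ and the earlier letters of class $j$. Then for $\tau>0$,*
$$\tau\sum_s\mathbb Ef_s(e_s)\le2V+H(Y)+e^\tau\sum_s\mathbb E\,\nu(f_s).$$
*The same holds with $(v_i)_{i>j}$ in place of $(v_i)_{i<j}$.*

*Proof.* Fix $Y$ and put $\Psi=\sum_s(\tau f_s(e_s)-e^\tau\nu(f_s))$. Integrate from the last class to the first, using domination by $\nu^{\otimes V_j}$ and $e^{\tau f}\le1+e^\tau f$. This gives $\int e^\Psi du\le1$. Now apply (1.1) conditionally on $Y$; conditioning raises the mean relative entropy by at most $H(Y)$. The reverse order is treated in the same way. ∎

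**Lemma 1.2.** *Let $M_1\subset\dots\subset M_V\subset[n]$, where $M_s$ is determined by $c$ and $e_1,\dots,e_{s-1}$. If $M_V$ is thin, then $\sum_sP(e_s\in M_s)=o(V)$.*

*Proof.* Fix $\tau>0$ and put $\ell=e^\tau k_0/n$. Under $u$ normalized to a probability, let $w_s$ be the conditional law of $e_s$ given $c$ and the earlier letters. If $s$ belongs to class $j$, then $w_s$ depends only on $c_j$ and the earlier letters of that class.

Let $G_s\subset[n]$ be the set where the sum of the $w_{s'}$ over positions $s'\le s$ of class $j$ exceeds $\ell$. Let $G_s'\subset[n]$ be the set where the sum over all positions of earlier classes exceeds $\ell$. Then $|G_s|\le V_j/\ell$ and $|G'_s|\le V/\ell\le e^{-\tau}n$. Let $N_1,N_2,N_3$ count the positions with $e_s$ in $G_s$, in $G_s'$, and in $M_s\setminus(G_s\cup G_s')$, respectively.

Consider a class with $V_j=d$. Prescribe the $b$ positions of its stars and the $i$ positions counted by $N_1$; there are at most $3^d$ such patterns. Choose the other letters first, then the trace using (1.8), and then the $i$ remaining letters in order. The $u_j$-mass of the pattern is at most
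$$n^{d-b-i}\,\frac{(2k_0)^{b+i}}{(b+i)!}\Big(\frac d\ell\Big)^i\frac{b!}{n^d}\le\frac{(2de^{-\tau})^i}{i!}\le e^{2d-\tau i}.$$
Hence $\int e^{\tau N_1}du\le(3e^2)^V$, and (1.1) gives $\tau\mathbb EN_1\le6V$.

Lemma 1.1 gives $\tau\mathbb EN_2\le3V$.

For every $x$, the sum of $w_s(x)$ over the $s$ with $x\notin G_s\cup G_s'$ is at most $2\ell$, as is seen by considering the last such $s$. Therefore $\sum_sw_s(M_s\setminus(G_s\cup G_s'))\le2\ell|M_V|$. Successive conditioning gives
$$\int\exp\big(\tau N_3-2e^\tau\ell|M_V|\big)\,du\le1.$$
By (1.1) and thinness, $\tau\mathbb EN_3\le2V+o(V)$. Since $\tau$ is arbitrary, the lemma follows. ∎

By Lemma 1.1 with $Y=W$, the expected number of letters in $R_1\cup W\cup\{*\}$ is $o(V)$. Next let $\tilde a_i=a_i1_{[n]\setminus B_i}$, which is determined by $v_i$. By (1.5),
$$\sum_{i,x}\mathbb E\tilde a_i(x)\le\sum_{i,x}\mathbb E|a_i(x)-1_{A_i}(x)|+\sum_i\mathbb E|A_i\setminus B_i|\le2n\rho(R_0)+\frac{n\rho(R_1)}\eta=o(n).$$
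Apply Lemma 1.1 to $\min\{1,\sum_{i<j}\tilde a_i\}$ and to $\min\{1,\sum_{i>j}\tilde a_i\}$, and use (1.7). With $j(s)$ the class of position $s$ and $a_i(*)=0$, we obtain
$$\sum_s\mathbb E_Q\min\Big\{1,\sum_{i\ne j(s)}a_i(e_s)\Big\}=o(V).\tag{1.10}$$

**Step 4: a partition of unity.** Fix a small $\varepsilon>0$. Set $\tau=(3+\log(1+1/\varepsilon))/\varepsilon$ and fix an integer $r\ge4e^\tau/\varepsilon$. Since $\max V_j=o(V)$, the classes can be divided into $r$ consecutive groups, each of total dimension at most $2V/r$. Write $\mathbf c_g,\mathbf e_g,\mathbf v_g$ for the traces, letters and pairs of group $g$. A subscript $-g$ refers to all the other groups.

Let $y_g(x)$ be $\prod_{j\in g}(1-a_j(x))$, rounded up to a multiple of $1/\lceil\kappa\rceil$. It is a function of $\mathbf c_g$. As $u$ is a product of measures of mass at most one, $I(\mathbf v_g;\mathbf v_{-g})\le D(Q\|u)\le2V$.

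Reveal $y_g$ at $\lceil n/\sqrt\kappa\rceil$ independent uniform points, one after another. By the chain rule, there is a fixed list of at most that many points such that the vector $F_g$ of values of $y_g$ on the list satisfies
$$\frac1n\sum_xI(y_g(x);\mathbf v_{-g}\mid F_g)=O(\kappa^{-1/2}).$$
Put $z_g(x)=\mathbb E[y_g(x)\mid F_g]$. By Pinsker's inequality, $\mathbb E[y_g(x)\mid F_g,\mathbf v_{-g}]$ differs from $z_g(x)$ by $O(\kappa^{-1/4})$ in mean, averaged over $x$. Replacing one factor at a time, we get for each set $J$ of groups
$$\frac1n\sum_x\mathbb E\,\Big|\,\mathbb E\Big[\prod_{g\in J}y_g(x)\,\Big|\,(F_g)_{g\in J},(\mathbf v_g)_{g\notin J}\Big]-\prod_{g\in J}z_g(x)\Big|=O(\kappa^{-1/4}).\tag{1.11}$$

Define
$$\theta_g(x)=-\log_2z_g(x)\in[0,\infty],\qquad\Gamma=\Big\{x:\Big|\sum_g\theta_g(x)-1\Big|>\varepsilon\Big\}.$$
Then $\theta_g$ is determined by $\mathbf c_g$, and $\Gamma$ by $c$. We claim that $\Gamma$ is thin.

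By (1.5) and Pinsker's inequality, $P(x\notin X\mid c)-\prod_gy_g(x)$ has mean square $o(V/k_0)$, averaged over $x$. So does its conditional expectation given $F=(F_g)_g$. The coordinates of $X$ are independent, so
$$\sum_xI(1_X(x);F)\le H(F)=O(n\lambda/\sqrt\kappa).$$
Thus $P(x\notin X\mid F)-1/2$ also has average mean square $o(V/k_0)$. Together with (1.11) and Markov's inequality, these facts prove the claim.

For a position $s$ of group $g$, let $t_s$ be $\min\{1,\theta_g(e_s)\}$ rounded down to a multiple of $\varepsilon$, with $t_s=0$ at a star. Put $\Theta=\sum_s\mathbb Et_s$. By (1.9) and the chain rule,
$$\Delta+o(V)\ge\sum_gH(\mathbf v_g)-H(v)\ge I_1+I_2,\tag{1.12}$$
where
$$I_1=\sum_gI(\mathbf e_g;\mathbf c_{-g}\mid\mathbf c_g),\qquad I_2=\sum_gH(\mathbf c_g)-H(c).$$
We bound these two terms separately. The constants in $O(\varepsilon)$ and $O(\sqrt\varepsilon)$ below are absolute.

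**Step 5: the cost of avoiding the other groups.** Fix $g$, and put
$$y_{-g}=\prod_{g'\ne g}y_{g'},\qquad\varphi_g=2^{\min\{1,\theta_g\}-1+\varepsilon}.$$
Outside $\Gamma$ we have $\prod_{g'\ne g}z_{g'}\le\varphi_g$. By (1.11), the function $\chi(x)=(\mathbb E[y_{-g}(x)\mid\mathbf v_g]-\varphi_g(x))_+$ therefore satisfies $\sum_x\mathbb E\chi(x)=o(nV/k_0)$.

For $s$ in group $g$, let $\mathcal F_s$ be generated by $\mathbf c_g$ and the earlier letters of the group. The increasing sets
$$M_s=\{x:\ \mathbb E[\chi(x)\mid\mathcal F_{s'}]>\varepsilon\text{ for some }s'\le s\text{ in group }g\}$$
have a thin union, by Doob's maximal inequality. By Lemma 1.2, the expected number of positions of the group with $e_s\in M_s\cup\{*\}$ is $o(V)$. At every other position, $q_s(x)=\mathbb E[y_{-g}(x)\mid\mathcal F_s]$ satisfies
$$q_s(e_s)\le\varphi_g(e_s)+\varepsilon\le2^{t_s-1}(1+O(\varepsilon)).$$
With $y_{-g}(*)=1$, (1.10) gives $\sum_{s\in g}\mathbb E(1-y_{-g}(e_s))=o(V)$. Apply (1.2) with $f=y_{-g}$ to each $I(e_s;\mathbf c_{-g}\mid\mathcal F_s)$, and sum over $s$ and $g$:
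$$I_1\ge(V-\Theta)\log2-O(\varepsilon)V-o(V).\tag{1.13}$$

**Step 6: the cost of the partition of unity.** In this step we use the law $\tilde Q$ under which $c$ keeps its distribution and the $\mathbf e_g$ are drawn independently from their conditional laws given $\mathbf c_g$. Each $\mathbf v_g$ keeps its law, and the joint entropy does not decrease. Hence $D(\tilde Q\|u)\le D(Q\|u)$, both lemmas apply, and $\Theta$ and $I_2$ are unchanged. In particular $\sum_sP(e_s\in\Gamma)=o(V)$.

For $s$ in group $g$, let $\mathcal H_s$ be generated by the earlier pairs $(e_{s'},t_{s'})$ of the group. Put
$$\beta_s(x)=P\big(x\in\Gamma\text{ or }\theta_g(x)>\varepsilon\mid\mathcal H_s\big),\qquad\beta_s(*)=0.$$
A point outside $\Gamma$ has $\theta_g>\varepsilon$ for at most $2/\varepsilon$ groups. So $\sum_s\mathbb E\nu(\beta_s)\le4V/(r\varepsilon)+o(V)$. Lemma 1.1 with $Y=(t_s)_s$, and our choice of $\tau$ and $r$, give
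$$\sum_s\mathbb E\beta_s(e_s)\le\varepsilon V+o(V).\tag{1.14}$$

Order the groups in any way, and let $J(g)$ be the set of predecessors of $g$. By the chain rule and data processing,
$$I_2=\sum_gI(\mathbf c_g;\mathbf c_{J(g)})\ge\sum_g\sum_{s\in g}I\big((e_s,t_s);\mathbf c_{J(g)}\mid\mathcal H_s\big).$$
Apply (1.2), taking $f$ at $(x,t)$ to be the indicator of
$$\sum_{g'\in J(g)}\theta_{g'}(x)\le1+\varepsilon-t,\tag{1.15}$$
and $f=1$ at a star. Then $f=1$ at $(e_s,t_s)$ unless $e_s\in\Gamma$. If $q_s(x,t)$ now denotes the conditional probability that $f=1$ given $\mathcal H_s$, we have
$$I_2\ge\sum_s\mathbb E\log\frac{1+\varepsilon}{q_s(e_s,t_s)+\varepsilon}-o(V).$$

Average this over the order given by independent uniform times in $[0,1]$. Condition on the time of $g$ being $1-\sigma$, so that each other group follows $g$ with probability $\sigma$. Suppose $x\notin\Gamma$ and $\theta_g(x)\le\varepsilon$. Then (1.15) forces the sum of $\theta_{g'}(x)$ over the successors of $g$ to be at least $t-3\varepsilon$. The mean of this sum over the order is at most $(1+\varepsilon)\sigma$. By Markov's inequality, the average of $q_s(x,t)$ over the order is at most
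$$\min\{1,\sigma/t'\}+\beta_s(x),\qquad t'=\frac{(t-3\varepsilon)_+}{1+\varepsilon}\ge t-4\varepsilon,$$
where the minimum is $1$ if $t'=0$. Since $\log(1+a)\le\sqrt a$, for $\beta\ge0$ we have
$$-\int_0^1\log\big(\min\{1,\sigma/t'\}+\beta+\varepsilon\big)\,d\sigma\ge t'-\int_0^1\log\Big(1+\frac{\beta+\varepsilon}\sigma\Big)d\sigma\ge t'-2\sqrt{\beta+\varepsilon}.$$
Jensen's inequality and (1.14) now give
$$I_2\ge\Theta-O(\sqrt\varepsilon)V-o(V).\tag{1.16}$$

Since $\log2<1$, (1.12), (1.13) and (1.16) yield $\Delta\ge(\log2-O(\sqrt\varepsilon)-o(1))V$. As $\varepsilon$ was arbitrary, (1.3) follows. ∎

### Proof of Theorem 1.2

Only the lower bound remains. Fix a small $\xi>0$, and put
$$L=\log m,\qquad n=\lfloor V(\Lambda+\log_2\Lambda-1-20\xi)\rfloor.$$
We construct classes whose unions shatter $[n]$. Notation is local to this proof, and constants may depend on $\gamma$ and $\xi$. We have $n\asymp VL$, $V\ge m$ and, for large $m$,
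$$n\log2\le\sum_j\big(V_j\log(n/2)-\log V_j!\big)-10\xi V.\tag{1.17}$$
By concavity, classes of total dimension $V'=O(V/L^2)$ contribute at most $V'\log(enm/V')=o(V)$ to this sum.

Discard the classes with $V_j<V/m^2$, by letting them be $\{\emptyset\}$. Reserve further classes of total dimension between $V/L^2$ and $2V/L^2$, and let each of these consist of all sets of size at most $V_j$. Call the remaining classes *active*. It suffices that every $X\subset[n]$ contain a union of sets from the active classes that misses at most $V/L^2$ points of $X$. For the active classes,
$$k_j\equiv\log(n/V_j)\in[\gamma L,3L],\qquad\sum_jV_jk_j\sim n\log2.$$

**Step 1: the classes.** Let $\mathcal T$ be the set of multiples of $\xi$ in $[L^{1/4},\sqrt L-\xi]$. Let $M\sim\sqrt L/\xi$ be its size and $\bar t$ its mean. Put $\ell_j=\beta k_j-\bar t$, where $\beta\to1$ is chosen so that $\sum_jV_j(\ell_j+\bar t)=n\log2$, the sum being over active classes.

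For each active $j$ take a nonatomic probability space $\Omega_j$, and call $n$ times the measure of a set its *length*. Place in $\Omega_j$ the following disjoint pieces.

* For each integer $1\le i\le L^2$, take $\lfloor\xi n/L^4\rfloor$ *blocks* of length $i$. Their total length is at most $\xi n$.
* Take $(1-\xi-o(1))nL^{-3/2}$ *brooms*. A broom consists of a *trunk* of length $\ell_j$ and $\lceil L\rceil$ *twigs*, each an interval of length $\sqrt L$.

A *basic set* is a block, or a trunk together with an initial segment of one of its twigs. Give every $x\in[n]$ independent random positions $\omega_j(x)\in\Omega_j$. A subset of $\Omega_j$ *covers* $x$ if it contains $\omega_j(x)$. Let $\mathcal C_j$ consist of the preimages under $\omega_j$ of the unions of at most $V_j$ basic sets.

Of any two points in a basic set, one belongs to every basic set that contains the other. A shattered set thus has at most one point in each basic set, and so $V(\mathcal C_j)\le V_j$.

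We use two observations. First, an event concerning the positions in $\Omega_j$ of two disjoint sets $Z,U\subset[n]$ has probability at most $O(n)=e^{O(V_jL)}$ times its probability for independent Poisson processes of intensities $|Z|/n$ and $|U|/n$ per unit length. This follows by conditioning on the numbers of points.

Second, suppose that in each of at most $3^n$ cases the classes *fail* independently, with probabilities at most $\exp(-V_jm^{2c})$ for a constant $c>0$. Then, with probability at least $1-3^n2^m\exp(-Vm^c)\to1$,
$$\text{in every case the failing classes have total dimension at most }Vm^{-c}.\tag{1.18}$$

**Step 2: unbalanced sets.** Let $|X|=\rho n$ with $|\rho-1/2|>\xi$, and let $Z=[n]\setminus X$. Fix $\zeta>0$ small in terms of $\xi$. Put $z=\max\{1-\rho,\zeta\}$ and $\psi(u)=\log(1+z/u)$.

For $U\subset X$ with $|U|=un>V/L^2$, we have $\log(1+\zeta)\le\psi(u)=O(\log L)$. Let
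$$a=\lfloor(1-\zeta)k_j/\psi(u)\rfloor,\qquad i=\lceil a/(z+u)\rceil=O(L).$$
Class $j$ fails for $(Z,U)$ if none of its blocks covers exactly $a$ points of $U$ and no point of $Z$. In the Poisson model, each block of length $i$ independently does so with probability at least
$$e^{-i(z+u)}\frac{(iu)^a}{a!}=\Omega\big(a^{-1/2}e^{-a\psi(u)}\big).$$
The expected number of such blocks is at least $V_je^{\zeta k_j}/L^5$, so (1.18) applies.

Start with $U=X$. While $|U|>V/L^2$, choose a class $j$ that does not fail for $(Z,U)$ and has been used fewer than $V_j$ times. Remove from $U$ the points covered by such a block. Since $\psi$ decreases, this lowers $n\int_0^u\psi$ by at least $a\psi(u)\ge(1-2\zeta)k_j$.

If no class were available, the total decrease so far would be at least $(1-2\zeta-o(1))n\log2$. But when $z=1-\rho$, the integral $\int_0^\rho\psi$ is the binary entropy of $\rho$, which is at most $\log2-2\xi^2$. By uniform continuity it is at most $\log2-\xi^2$ in all cases, once $\zeta$ is small. For small $\zeta$ this is a contradiction. So, with probability tending to one, all unbalanced sets are covered as required.

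**Step 3: candidates for a balanced set.** Now fix $X$ with $|X|=\rho n$ and $|\rho-1/2|\le\xi$. Put $Z=[n]\setminus X$ and $z=1-\rho$. Call a subset of $\Omega_j$ *free* if it covers no point of $Z$.

A broom has *type* $t\in\mathcal T$ if its trunk is free, some twig has a free initial segment of length $t$, and no twig has one of length $t+\xi$. From each such broom take one *candidate* $a$, consisting of the trunk and a free initial segment of length $t$. Its length is $|a|=\ell_j+t\sim k_j$. Distinct candidates of a class are disjoint.

In the Poisson model the brooms are independent, and each has type $t$ with probability
$$e^{-z\ell_j}\Big[(1-e^{-z(t+\xi)})^{\lceil L\rceil}-(1-e^{-zt})^{\lceil L\rceil}\Big]\sim Le^{-z(\ell_j+t)}(1-e^{-z\xi}).$$
The expected number of type $t$ is therefore at least $(1-4\xi)ne^{-z(\ell_j+t)}/(2M)$. Put
$$N_{j,t}=(1-5\xi)\frac n{2M}e^{-z(\ell_j+t)}\ge V_jm^{\gamma/4}.$$
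Class $j$ now fails if, for some $t$, it has fewer than $N_{j,t}+V_j$ candidates of type $t$. By Chernoff's bound, (1.18) applies with some $c<\gamma/8$.

Condition on positions of $Z$ for which the failing classes have total dimension at most $Vm^{-c}$, and omit those classes. Let $V^*=V-O(V/L^2)$ be the total dimension of the remaining active classes. The positions of the points of $X$ are still independent.

A *selection* $\sigma$ consists of $V_j$ candidates from each remaining class. Let $\mathcal B$ be the event that every selection leaves more than $V/L^2$ points of $X$ uncovered. By a union bound over $X$, it suffices to prove, uniformly, that
$$P(\mathcal B)=o(2^{-n}).\tag{1.19}$$

Define a law $\pi$ on selections as follows. In class $j$, draw $V_j$ independent uniform types, and then draw candidates of these types uniformly without replacement. At each draw, a given candidate $a$ of type $t$ has conditional probability at most $p_a\equiv1/(MN_{j,t})$. Note that
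$$V_jp_a=e^{-(\rho+o(1))|a|}.\tag{1.20}$$
By Chebyshev's inequality, with $\pi$-probability $1-o(1)$ the total length of $\sigma$ is $n\log2+O(nm^{-c})$. Call such selections *admissible*. The part of $\sigma$ in each $\Omega_j$ has measure $O(m^{-\gamma})$, so an admissible selection covers each point of $X$ with probability $1/2+O(m^{-c})$.

**Step 4: the second moment.** Put $b_0=V/L^8$, so that $nm^{-c}=o(b_0)$. For admissible $\sigma$ and $J\subset\sigma$, let $\alpha$ be the fraction of the length of $\sigma$ carried by $J$. Put
$$y=2^{1-\alpha},\qquad b=\min\{\#J,\#(\sigma\setminus J)\}.$$
The number of $J$ with a given $b$ is $\exp\{O((b+b_0)\log L)\}$.

Let $Y_J$ count the points of $X$ not covered by $J$. Let $\mathcal E_\sigma$ be the event that $\sigma$ covers $X$ and
$$Y_J\ge|X|(y-1)-(b+b_0)L^{3/4}\qquad\text{for all }J\subset\sigma.\tag{1.21}$$
Given that $\sigma$ covers $X$, the variable $Y_J$ is binomial with mean $|X|(y-1)+o(b_0)$ and variance $O((b+b_0)L)$. By Bernstein's inequality, a given $J$ violates (1.21) with conditional probability at most $\exp\{-\Omega((b+b_0)\sqrt L)\}$. Summing over $J$ shows that $P(\mathcal E_\sigma)=2^{-|X|}e^{o(b_0)}$. Thus
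$$\Xi\equiv2^{|X|}\sum_{\sigma\text{ admissible}}\pi(\sigma)1_{\mathcal E_\sigma}\qquad\text{satisfies}\qquad\mathbb E\Xi=e^{o(b_0)}.$$

To bound $\mathbb E\Xi^2$, fix $J\subset\sigma$, and let $b_j$ be the number of members of $\sigma\setminus J$ in class $j$. Then
$$\pi\{\sigma':\sigma'\supset J\}\le\prod_j\frac{V_j!}{b_j!}\prod_{a\in J}p_a .$$
If $\#J\le V^*/2$, bound the right side by $\prod_{a\in J}V_{j(a)}p_a$, where $j(a)$ is the class of $a$. If $\#J>V^*/2$, write it as
$$\Big(\prod_jV_j!\prod_{a\in\sigma}p_a\Big)\cdot\prod_{a\in\sigma\setminus J}\frac1{V_{j(a)}p_a}\cdot\prod_j\frac{V_j^{b_j}}{b_j!}.$$
The last factor is at most $V^b/b!$, by the multinomial theorem. By (1.17), the logarithm of the first factor is
$$\sum_j\log V_j!-V^*\log\frac{(1-5\xi)n}2+zn\log2+o(V)\le-|X|\log2-\xi V.$$
Using (1.20), in both cases we obtain
$$\log\pi\{\sigma'\supset J\}\le-\alpha|X|\log2+o((b+b_0)L)-\xi V1\{\#J>V^*/2\}.\tag{1.22}$$

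Next let $\sigma'$ be admissible with $\sigma\cap\sigma'=J$. Condition on which members of $\sigma$ cover each point of $X$; this determines $\mathcal E_\sigma$. The points remain independent. Each is covered by $\sigma'\setminus J$ with conditional probability at most $1-1/y+O(m^{-c})$, and hence at most $\min\{1,\,1-1/y+L^{-8}\}$. By (1.21),
$$\log P(\mathcal E_{\sigma'}\mid\mathcal E_\sigma)\le|X|(y-1)\log(1-1/y)+o(bL)+O(b_0L),\tag{1.23}$$
with $0\log0=0$.

Put $s=y-1\in[0,1]$. The inequalities $\log(1+s)\le s-s^2/4$ and $\log s\le-(1-s)-(1-s)^2/2$ give
$$\log y+(y-1)\log(1-1/y)=(1-s)\log(1+s)+s\log s\le-\frac{s(1-s)}4.$$
All candidates have length of order $L$, so $s(1-s)=\Omega(b/V)$. Combining (1.22) and (1.23), and summing over admissible $\sigma'$,
$$2^{|X|}\sum_{\sigma':\,\sigma'\cap\sigma=J}\pi(\sigma')P(\mathcal E_{\sigma'}\mid\mathcal E_\sigma)\le\exp\big\{-\Omega(bL)+O(b_0L)-\xi V1\{\#J>V^*/2\}\big\}.$$
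Now sum over $J$ and $\sigma$. If $\Xi'$ is the part of $\Xi^2$ coming from pairs with $\#(\sigma\cap\sigma')>b_0L$, then
$$\mathbb E\Xi^2\le e^{O(b_0L)},\qquad\mathbb E\Xi'\le e^{-\Omega(b_0L^2)}.$$
By the Paley–Zygmund and Markov inequalities, the event
$$\mathcal G=\{\Xi\ge\mathbb E\Xi/2,\ \ \Xi'\le e^{-b_0L}\}$$
has probability at least $e^{-O(b_0L)}$.

**Step 5: concentration.** Fix $\omega\in\mathcal G$. Draw admissible $\sigma$ and $\sigma'$ independently, with probabilities proportional to $\pi(\sigma)1_{\mathcal E_\sigma}(\omega)$. They share more than $b_0L$ candidates with probability $\Xi'/\Xi^2\le1/n$. Otherwise, by (1.21), their common candidates cover $O(b_0L^2)$ points.

For $x\in X$, let $w_{j,x}$ be the probability that $j$ is the first class in which $\sigma$ covers $x$. Candidates of one class are disjoint, so
$$\sum_{j,x}w_{j,x}^2\le\mathbb E\,\#\{x:\ \sigma\cap\sigma'\text{ covers }x\}=O(b_0L^2).$$

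Let $\omega'\in\mathcal B$. Each $\sigma$ that can be drawn covers $X$ under $\omega$, but misses more than $V/L^2$ points under $\omega'$. For every missed point, the position in the first class that covered it must have changed. Averaging over $\sigma$ gives
$$\sum_{(j,x):\ \omega_j(x)\ne\omega_j'(x)}w_{j,x}\ge V/L^2.$$
Talagrand's inequality now yields
$$P(\mathcal B)\le\exp\Big\{O(b_0L)-\Omega\Big(\frac{V^2}{b_0L^6}\Big)\Big\}=e^{-\Omega(VL^2)}.$$
Since $n=O(VL)$, this proves (1.19). Hence $[n]$ is shattered with probability tending to one. As $\xi$ was arbitrary, the theorem follows. ∎

### Proof of Corollary 1.1

For $d\le n/2$ we have $\log\Phi_d(n)=d\log n-\log d!+O(d^2/n)$. Hence, when $n/V\to\infty$,
$$\sum_j\log_2\Phi_{V_j}(n)=V\big(\Lambda+\log_2(n/V)+o(1)\big).$$
It follows that $T=V(\Lambda+\log_2\Lambda+o(1))$ whenever $\Lambda\to\infty$, which gives the first two assertions.

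For equal dimensions, take $\gamma=1$ and note that $\Lambda=\log_2m+\log_2(d/(d!)^{1/d})$, where the last term lies in $[0,\log_2e]$. The estimate is uniform because $d$ may vary arbitrarily along the sequence. ∎

Three examples illustrate the results.

**Example 1.1.** For $m\to\infty$ classes of dimension one,
$$S(1,\dots,1)=m\log_2\big(\tfrac12m\log_2m\big)+o(m).$$
It matters that the classes may differ: the $m$-fold union of a single class of dimension one has dimension at most $m$ [6]. If instead $m$ and $d$ both tend to infinity, at any relative rate, then
$$S(d,\dots,d)=md\log_2\big(\tfrac e2m\log_2m\big)+o(md).$$

**Example 1.2.** Take $q^2$ classes of dimension one and $q$ classes of dimension $q$. Theorem 1.2 applies with $\gamma=1/2$, and $\Lambda=\log_2(2\sqrt e\,q^{3/2})+o(1)$. Thus, as $q\to\infty$,
$$S=2q^2\log_2\big(\tfrac32\sqrt e\,q^{3/2}\log_2q\big)+o(q^2).$$
The leading term is $\frac34V\log_2m$. So the gain from unequal dimensions in the entropy bound of [14] is present in $S$ itself.

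**Example 1.3.** The hypothesis of Theorem 1.1 cannot simply be dropped. For $m=1$ and $V\to\infty$ we have $S=T=V$, whereas $\Lambda+\log_2\Lambda-1\to0.971\ldots$.

Both theorems are asymptotic, and they do not determine $S$ for a fixed number of classes. We also do not know how far the condition $\max V_j\le Vm^{-\gamma}$ in Theorem 1.2 can be relaxed.
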